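# Closed-Loop Stability without Ideal Expressivity: Capacity and Risk Thresholds in Discrete-Time Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Closed-Loop Stability, Restricted Policy Classes, Initial State Distribution, Risk-Sensitive Control, Potential Theory, Reinforcement Learning.

## Summary

De Priester & Sanfelice (2026) show that maximizing expected discounted return gives uniform practical asymptotic stability. They assume *ideal expressivity*: one policy in the class is optimal from every state at once. We determine how far this guarantee extends without that assumption.

We first construct a plant on which it fails for every admissible class containing the constant policies and every initial distribution of full support. We then characterize, under Lipschitz and local stability assumptions, when reweighting initial states or returns restores stability. The answer depends on the capacity of the set where failures can start and on the smoothness of the policies.

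## Contribution(s)

1. We construct a plant with a constant stabilizing feedback law on which every optimal law has a spurious equilibrium. This holds for all admissible classes containing the constant laws, all full-support initial distributions, and all discount factors above one fixed value.

   **Context:** Ideal expressivity therefore cannot be removed from Theorem 3.9 of de Priester & Sanfelice (2026), even if the class and the distribution are tuned to the discount factor.

2. For tasks with uniformly Lipschitz closed loops and a common local basin, we characterize when the initial distribution can replace ideal expressivity. For the unmodified objective, it can do so for all tasks with a given test set exactly when that set has zero logarithmic capacity.

   **Context:** Initial distributions are commonly chosen to ease optimization (Kakade & Langford, 2002; Florensa et al., 2017). We study their effect on the stability of the exact optimizer.

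3. For these tasks on convex state spaces, we find the exact worst-case exponential risk parameter that ensures stability. It is proportional to the state dimension. For smooth nonexpansive plants and policies with Hölder derivatives, under an interiority condition, the input dimension takes its place. Continuous differentiability is not enough.

   **Context:** The smooth case rests on a volume estimate of the kind used for escape rates (Young, 1990; Demers et al., 2012).

## Abstract

We study the stability of policies that optimize discounted return, averaged over initial states, within a compact class that need not contain a pointwise optimal policy. We give one stabilizable plant on which all optimizers have spurious equilibria for discount factors near one, whatever the full-support initial distribution and whatever the class, provided it contains the constant policies. We then consider tasks whose closed loops are $L$-Lipschitz and share a local basin, with stage penalty at least $c$ on a neighborhood of its complement. We prove a capacity criterion for when the choice of initial distribution can restore stability. With exponential disutility of parameter $\theta$ on a convex body in $\mathbb R^n$, the exact worst-case threshold is $c\theta=n\log L$. For smooth nonexpansive plants with $m\le n$ inputs and $C^{1,\alpha}$ policies, $c\theta>m\log L$ suffices under an interiority condition. For $L\ge6$, this is sharp up to $m\log2$, whereas $C^1$ policies with a single input can require $(n-2)\log L$.

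## 1 Introduction

Discounted optimal control is practically stabilizing under suitable stabilizability and detectability conditions (Postoyan et al., 2017). Recent work extends this theory to value iteration with stopping rules (Granzotto et al., 2026), model mismatch (Moldenhauer et al., 2026), and costs built from control Lyapunov functions (Olkin et al., 2026). These results concern inputs that are optimized separately at each state.

Policy search in reinforcement learning (RL) instead optimizes one average over a restricted class. Such a class need not contain a policy that is best at all states (Singh et al., 1994), so its optimizer may sacrifice some states for others. De Priester & Sanfelice (2026) exclude this possibility through their Assumption 3.7, ideal expressivity. Without it, averaged criteria lead naturally to convergence from almost every state (Rantzer, 2001). That leaves room for unstable equilibria, near which solutions linger arbitrarily long.

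There are two natural repairs. One is to start more episodes at difficult states. The other is to give poor returns more weight, as in risk-sensitive control (Howard & Matheson, 1972). We determine when each works. The underlying observation is that a solution starting at distance $r$ from a nonconverging one incurs a cost of at least order $\log(1/r)$. The objective therefore dominates a potential of the initial distribution, and we show that in the worst case this potential decides stability. We know of no earlier result giving these criteria.

Section 2 recalls the potential theory we need. Section 3 gives the counterexample and the capacity criterion. Section 4 treats smooth feedback laws, and Section 5 concludes. All proofs are in the appendix.

## 2 Preliminaries and Notation

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm and its operator norm, and $|\cdot|_\infty$ for the maximum norm. Let $s_+:=\max\{s,0\}$ and $\log_L^+s:=(\log_Ls)_+$. Hausdorff dimension is denoted by $\dim_H$. The comparison classes $\mathcal K$ and $\mathcal{KL}$ are those of de Priester & Sanfelice (2026). A map is $C^{1,\alpha}$, with $\alpha\in(0,1]$, if its derivative is locally $\alpha$-Hölder. A *convex body* is a compact convex set with nonempty interior.

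### 2.2 Preliminaries

Throughout, $L>1$ and $c>0$ are fixed.

**Definition 2.1 (Disutility).** A *disutility* is a continuous, strictly increasing, unbounded function $\varphi:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$, extended by $\varphi(\infty)=\infty$. It is *moderate* if $\varphi(s+1)\le C(\varphi(s)+1)$ for some $C$ and all $s$.

The identity and the functions $e^{\theta s}$, $\theta>0$, are moderate.

**Definition 2.2 (Potentials and Polar Sets).** The *potential* of a probability measure $\mu$ is
$$
P_\mu(a):=\int G(|x-a|)\,d\mu(x),\qquad G(r):=\varphi\big(c\log_L^+(1/r)\big),\qquad G(0):=\infty .
$$
A nonempty compact set $E\subset\mathbb R^n$ is *$\varphi$-polar* if $\int P_\pi\,d\pi=\infty$ for every probability measure $\pi$ on $E$.

For $\varphi(s)=s$, polarity means zero logarithmic capacity. For $\varphi(s)=e^{\theta s}$, we have $G(r)=\max\{1,r^{-d}\}$ with $d=c\theta/\log L$. By Frostman's theorem, $E$ is then polar if $d>\dim_HE$ and nonpolar if $d<\dim_HE$ (Mattila, 1995, Chapter 8).

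The following lemma is classical, and item (i) goes back to Evans (1936). We include a proof for these kernels.

**Lemma 2.1 (Potential Dichotomy).** *Let $\varphi$ be moderate and let $E$ be nonempty and compact.*

*(i) If $E$ is $\varphi$-polar, some probability measure $\mu_E$ on $E$ has $P_{\mu_E}=\infty$ throughout $E$.*

*(ii) Otherwise, some probability measure $\pi$ on $E$ has $\sup_{\mathbb R^n}P_\pi<\infty$.*

## 3 Reinforcement Learning over a Restricted Class

### 3.1 System Definition

Consider the plant $x^+=g(x,u)$ with reward $R$. Here $\mathcal X\subset\mathbb R^n$ and $\mathcal U\subset\mathbb R^m$ are compact, and $g:\mathcal X\times\mathcal U\to\mathcal X$ and $R$ are continuous. The nonempty target $\mathcal A$ is the zero set of a continuous function $\omega:\mathcal X\to\mathbb R_{\ge0}$. A class $\mathbb K\subset\mathcal C(\mathcal X,\mathcal U)$ is *admissible* if it is nonempty and compact in the supremum norm. We call these data, with an admissible class, a *task*.

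Define the stage penalty $\ell:=\max_{\mathcal A\times\mathcal U}R-R$. For $\gamma\in(0,1]$, let
$$
W_\gamma^\kappa(x_0):=\sum_{k=0}^\infty\gamma^k\ell(x_k,\kappa(x_k)),\qquad x_{k+1}=f_\kappa(x_k):=g(x_k,\kappa(x_k)).
$$
For $\gamma<1$, this is a constant minus the discounted return. We retain Assumption 3.6 of de Priester & Sanfelice (2026).

**Assumption 3.1 (Penalty and Baseline).** There are $\underline\alpha,\overline\alpha\in\mathcal K$ and $\kappa_s\in\mathbb K$ such that $\ell(x,u)\ge\underline\alpha(\omega(x))$ and $W_\gamma^{\kappa_s}(x)\le\overline\alpha(\omega(x))$ for all $x$, $u$, and $\gamma<1$.

Our positive results also use the following condition, which does not involve optimality.

**Assumption 3.2 (Regularity).**

(i) Every $f_\kappa$, $\kappa\in\mathbb K$, is $L$-Lipschitz.

(ii) There are a relatively open set $\mathcal N\supset\mathcal A$, a function $\beta_{\mathcal N}\in\mathcal{KL}$, and $r_0>0$ with two properties. Under every $\kappa\in\mathbb K$, solutions from $\mathcal N$ satisfy $\omega(x_k)\le\beta_{\mathcal N}(\omega(x_0),k)$. Also, $\ell(x,u)\ge c$ whenever $x$ is within distance $r_0$ of $\mathcal X\setminus\mathcal N$.

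A task satisfying both assumptions is *regular*. Item (ii) holds for some $c$, for example, when all policies agree near the target with one locally asymptotically stabilizing controller. A state is *trapped* under $\kappa$ if its solution never enters $\mathcal N$.

### 3.2 Reinforcement Learning Formulation

**Problem 1.** Given $\gamma\in(0,1)$, a disutility $\varphi$, and a probability measure $\mu$ on $\mathcal X$, minimize
$$
\Phi_\gamma(\kappa):=\int_{\mathcal X}\varphi\big(W_\gamma^\kappa(x)\big)\,d\mu(x)\qquad\text{over }\kappa\in\mathbb K .
$$

The series defining $W_\gamma^\kappa(x)$ converges uniformly in $(x,\kappa)$, so $\Phi_\gamma$ is continuous and optimal laws exist. We define $\Phi_1$ by the same formula. An *admissible density* is a continuous, strictly positive probability density on $\mathcal X$. With such a density and $\varphi(s)=s$, Problem 1 is the unmodified RL problem.

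**Definition 3.1 (Stabilizing and Defeated Objectives).** The pair $(\varphi,\mu)$ is *stabilizing* for a task if there are $\gamma^*<1$ and $\beta\in\mathcal{KL}$ such that, for each $\gamma\in[\gamma^*,1)$, all solutions under every optimal law satisfy
$$
\omega(x_k)\le\beta(\omega(x_0),k)\qquad\forall k\in\mathbb N. \tag{1}
$$
A task *defeats* $\varphi$ if there is $\gamma_0<1$ such that, for each $\gamma\in[\gamma_0,1)$ and each $\mu$ of full support, every optimal law has a solution with $\omega(x_k)=\max_{\mathcal X}\omega>0$ for all $k$.

A defeated objective admits no nontrivial practical stability estimate. The next example shows that some local assumption is needed for any objective to be stabilizing.

**Example 1.** Let $x^+=u$ on $\mathcal X=\mathcal U=[0,5]$, with $\omega(x)=\min\{1,(4-x)_+\}$ and $R=-c\omega$. Let $\mathbb K$ consist of $\kappa_s(x)=\min\{5,x+\varepsilon\}$ and $\kappa_1(x)=\min\{4,8-x\}$. Then $W_1^{\kappa_1}\le c$ everywhere, and $W_1^{\kappa_s}>c/\varepsilon$ on $[0,2]$. Given $\varphi$ and a full-support $\mu$, choose $\varepsilon$ with $\mu([0,2])\varphi(c/\varepsilon)>\varphi(c)$. For $\gamma$ near one the optimum is $\kappa_1$, which sends $5\in\mathcal A$ to a state with $\omega=1$.

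### 3.3 Failure without Ideal Expressivity

**Theorem 3.3 (One Plant for All Classes and Distributions).** *Let $n\ge1$. Let $\varphi$ be a disutility with $\varphi(s)=O(e^{\theta s})$ for some $0<\theta<(n\log L)/c$, for instance $\varphi(s)=s$. There are a Lipschitz plant with $n$ states and $n+1$ inputs, each ranging over a box, a target, a reward, and $\gamma_0<1$ with the following properties.*

*(i) Every admissible class containing the constant laws satisfies Assumptions 3.1 and 3.2(ii). The class of constant laws gives a regular task.*

*(ii) For every admissible class containing the constant laws, every $\mu$ of full support, and every $\gamma\in[\gamma_0,1)$, each optimal law has an equilibrium at which $\omega$ is maximal.*

The theorem covers the class of all laws with any given Lipschitz bound. It also covers any fixed network architecture with continuous activations, bounded weights, clipped outputs, and a sufficient range of output biases.

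The plant has a slow gear and a fast gear, separated by neutral. In the fast gear it stalls at one point, which the input can move but cannot remove. A continuous law that avoids all spurious equilibria must therefore be slow. A fast law with a well-placed stall point does better, whatever $\mu$ is.

### 3.4 When the Initial Distribution Suffices

In that plant the stall point can lie anywhere in a cube. We now allow prior knowledge of where failures can start.

**Definition 3.2 (Test Set).** A nonempty compact set $E\subset\mathcal X$ is a *test set* if every $\kappa\in\mathbb K$ that has a trapped state has one in $E$.

The whole state space is always a test set. If all trapped solutions converge to equilibria, any nonempty compact subset of $\mathcal X$ containing the possible equilibria outside $\mathcal N$ is another.

**Theorem 3.4 (Capacity Criterion).** *Let $\varphi$ be a moderate disutility and let $E\subset\mathbb R^n$ be nonempty and compact.*

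*(i) Suppose $E$ is $\varphi$-polar. For every regular task with test set $E$, the pair $(\varphi,\mu)$ is stabilizing whenever $\mu\ge t\mu_E$ for some $t>0$. If $\mathcal X$ is the closure of its interior, some admissible density, depending on the task, is also stabilizing.*

*(ii) If $E$ is not $\varphi$-polar, some regular task with test set $E$ defeats $\varphi$.*

The measure $\mu_E$ comes from Lemma 2.1 and depends only on $E$, $\varphi$, $L$, and $c$.

**Corollary 3.4.1.**

*(a) For the unmodified objective, every regular task with test set $E$ has a stabilizing full-support distribution if and only if $E$ has zero logarithmic capacity.*

*(b) For $\varphi(s)=e^{\theta s}$, every such task has a stabilizing full-support distribution if $c\theta>\dim_H(E)\log L$. Some such task defeats $\varphi$ if $c\theta<\dim_H(E)\log L$.*

*(c) Consider regular tasks on convex bodies in $\mathbb R^n$, with $\varphi(s)=e^{\theta s}$. If $c\theta\ge n\log L$, every admissible density is stabilizing for every such task. If $c\theta<n\log L$, some such task defeats $\varphi$.*

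Under the unmodified objective, the initial distribution can thus always handle a countable test set. It cannot in general handle a curve, or any other set of positive dimension.

## 4 Smooth Feedback Laws

An input in $\mathbb R^m$ changes the closed-loop Jacobian by a matrix of rank at most $m$. This suggests that $n$ can be replaced by $m$ in Corollary 3.4.1(c). Whether it can depends on the regularity of the laws.

**Assumption 4.1 (Interiority).** Every $\kappa\in\mathbb K$ that has a trapped state has one whose solution stays in a compact subset of the interior of $\mathcal X$.

This holds whenever $g$ takes its values in the interior of $\mathcal X$.

**Theorem 4.2 (Threshold for Smooth Laws).** *Consider a regular task with $m\le n$ that satisfies Assumption 4.1. Suppose $g$ is $C^{1,\alpha}$ near $\mathcal X\times\mathcal U$, with $|\partial_xg|\le L_0$ for some $L_0\in[1,L]$. Suppose each $\kappa\in\mathbb K$ is $C^{1,\alpha}$ in the interior of $\mathcal X$. If*
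$$
c\theta>m\log L+(n-m)\log L_0,
$$
*then $\varphi(s)=e^{\theta s}$ is stabilizing with every admissible density.*

The smoothness requirement on $\mathbb K$ is met by tanh networks. The next theorem shows that the conclusion can fail for piecewise affine laws, which are the functions computed by ReLU networks, and even for $C^1$ laws.

**Theorem 4.3 (Lower Bounds).** *Let $L\ge6$ and $\theta>0$. In each case below, some regular task defeats $\varphi(s)=e^{\theta s}$. The task satisfies Assumption 4.1, its state space is a convex body, and its plant is linear with $|\partial_xg|\le1$.*

*(i) $m=1$, the laws are piecewise affine, and $c\theta<n\log L$.*

*(ii) $m=1$, $n\ge3$, the laws are $C^1$, and $c\theta<(n-2)\log L$.*

*(iii) $1\le m\le n$, the laws are $C^\infty$, and $c\theta<m\log(L/2)$.*

The table collects the bounds on the worst-case critical value of $c\theta$. It concerns regular tasks on convex bodies that satisfy Assumption 4.1, with $L\ge6$ and smooth plants satisfying $|\partial_xg|\le1$.

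| Feedback laws | Inputs | Lower bound | Upper bound |
|---|---|---|---|
| Piecewise affine | $1$ | $n\log L$ | $n\log L$ |
| $C^1$, with $n\ge3$ | $1$ | $(n-2)\log L$ | $n\log L$ |
| $C^{1,\alpha}$ or smoother | $m\le n$ | $m\log(L/2)$ | $m\log L$ |

**Remark.** The positive conclusions of Corollary 3.4.1(c) and Theorem 4.2, and the first assertion of Theorem 3.4(i), also hold for laws within any fixed $\delta$ of the optimum. The number $\delta$ need not be small, although $\gamma^*$ and $\beta$ depend on it. This follows from Lemma A.1.

## 5 Conclusion

Without ideal expressivity, the unmodified RL objective can select a nonstabilizing policy even when the class contains a stabilizing one. For regular tasks, the initial distribution can always repair this exactly when the test set has zero logarithmic capacity. Without information about the test set, the worst case calls for exponential weighting of returns, at a rate that smooth policies can reduce substantially.

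Our bounds are worst-case, and Theorems 3.4(ii) and 4.3 use classes built for the purpose. The threshold $\gamma^*$ comes from compactness and is not explicit. Estimating it, and closing the two gaps in the table, remain open.

## A Proofs

### A.1 Proof of Lemma 2.1

(i) If $E$ is finite, put an atom at each point. Otherwise, choose $a_1,\dots,a_J\in E$ minimizing
$$
D_J:=\frac1{J(J-1)}\sum_{i\ne j}G(|a_i-a_j|),
$$
and let $\pi_J$ be their empirical measure. Replacing $a_i$ by $x\in E$ cannot lower the sum, so
$$
\sum_{j\ne i}G(|x-a_j|)\ge\sum_{j\ne i}G(|a_i-a_j|).
$$
Summing over $i$ gives $P_{\pi_J}\ge D_J$ on $E$.

The truncated kernel $G_T:=\min\{G,T\}$ is continuous, and its energy under $\pi_J$ is at most $D_J+T/J$. If $D_J$ were bounded, a weak limit point of $(\pi_J)$ would have finite $G$-energy, contradicting polarity. Choose $J_i$ with $D_{J_i}\ge2^i$ and set $\mu_E:=\sum_{i\ge1}2^{-i}\pi_{J_i}$.

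(ii) Take $\pi_0$ of finite energy. For large $B$, the compact set $E':=\{a\in E:P_{\pi_0}(a)\le B\}$ has positive mass. Let $\pi$ be the normalized restriction of $\pi_0$ to $E'$, so that $P_\pi$ is bounded on $E'$.

For $x\in\mathbb R^n$, let $x'$ be a nearest point of $E'$. Then $|x-a|\ge|x'-a|/2$ for all $a\in E'$. Moderateness gives $G(r/2)\le C(G(r)+1)$, and hence $P_\pi(x)\le C(P_\pi(x')+1)$. ∎

### A.2 Proof of Theorem 3.4(i)

Set $M:=\overline\alpha(\max_{\mathcal X}\omega)$. By comparison with $\kappa_s$, every optimal law has $\Phi_\gamma\le\varphi(M)$.

**Lemma A.1.** *Consider a regular task and $b\in\mathbb R$. Suppose every law with a trapped state has $\Phi_1>b$. Then there are $\gamma^*<1$ and $\beta\in\mathcal{KL}$ such that (1) holds for every $\kappa\in\mathbb K$ with $\Phi_\gamma(\kappa)\le b$ for some $\gamma\in[\gamma^*,1)$.*

*Proof.* Let $\mathbb O_T$ be the set of laws under which every solution enters $\mathcal N$ by time $T$. The maps $(x_0,\kappa)\mapsto x_k$ are continuous, $\mathcal N$ is open, and $\mathcal X$ is compact. Hence $\mathbb O_T$ is open, and every law without trapped states lies in some $\mathbb O_T$. By monotone convergence, every other law has $\Phi_\gamma>b$ for some $\gamma<1$.

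The open sets $\mathbb O_T\cup\{\Phi_\gamma>b\}$ therefore cover $\mathbb K$. They increase with $T$ and $\gamma$, so one of them, indexed by $(T,\gamma^*)$, equals $\mathbb K$. Every law in the statement then lies in $\mathbb O_T$.

If $\mathcal N=\mathcal X$, take $\beta=\beta_{\mathcal N}$. Otherwise, let $\omega_0:=\min_{\mathcal X\setminus\mathcal N}\omega>0$ and $\omega_1:=\max_{\mathcal X}\omega$. Then (1) holds on $\mathbb O_T$ with
$$
\beta(s,k):=\beta_{\mathcal N}(s,k)+\frac s{\omega_0}\Big(\omega_12^{T-k}+\beta_{\mathcal N}\big(\omega_1,(k-T)_+\big)\Big).\qquad∎
$$

Let $a$ be trapped under $\kappa$. Whenever $L^k|x-a|\le r_0$, the state $f_\kappa^k(x)$ is within $r_0$ of $\mathcal X\setminus\mathcal N$ and incurs penalty at least $c$. Thus
$$
W_1^\kappa(x)\ge c\log_L^+(r_0/|x-a|).
$$
By moderateness, there is $C_1$, independent of $\kappa$, $a$, and $\mu$, such that
$$
P_\mu(a)\le C_1\big(\Phi_1(\kappa)+1\big). \tag{2}
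$$

Since $E$ is a test set, we may take $a\in E$. If $\mu\ge t\mu_E$, then (2) gives $\Phi_1(\kappa)=\infty$. Lemma A.1 with $b=\varphi(M)$ proves the first assertion.

For the second, set $B:=C_1(\varphi(M)+1)$. The $G_T$-potentials of $\mu_E$ are continuous and increase to infinity on $E$. By compactness, one of them exceeds $B+1$ throughout $E$.

When $\mathcal X$ is the closure of its interior, admissible densities are weakly dense among probability measures on $\mathcal X$. Weak convergence implies uniform convergence of $G_T$-potentials, by equicontinuity. Some admissible density therefore has $P_\mu>B$ on $E$. By (2), every law with a trapped state has $\Phi_1>\varphi(M)$, and Lemma A.1 applies. ∎

### A.3 Proofs of Theorem 3.3, Theorem 3.4(ii), and Corollary 3.4.1

All remaining counterexamples have states $x=(y,z)\in[0,5]^q\times Z$. With $\bar y:=\max_jy_j$, they use
$$
\omega=\min\{1,2(5-\bar y)\},\qquad R=-c\omega,\qquad\mathcal N=\{\bar y>4\},\qquad r_0=\tfrac12. \tag{3}
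$$
Thus $\mathcal A=\{\bar y=5\}$, and the penalty conditions in Assumptions 3.1 and 3.2 hold.

**Lemma A.2.** *In the setting (3), let $\{\kappa_a\}$ be a continuous family of laws over a compact parameter set with a probability measure $\pi$. Suppose*
$$
C_0:=\sup_x\int\varphi\big(W_1^{\kappa_a}(x)\big)\,d\pi(a)<\infty, \tag{4}
$$
*and let $\varepsilon>0$ satisfy $\varphi(c/\varepsilon)>C_0$. Choose $\gamma_0<1$ with $\sum_{0\le k\le1/\varepsilon}\gamma_0^k\ge1/\varepsilon$. Let $\gamma\in[\gamma_0,1)$, and let $\kappa$ be a law such that*

*(S1) $\bar y^+\le\bar y+\varepsilon$ whenever $\bar y\le3$, and*

*(S2) $W_\gamma^\kappa\ge W_\gamma^{\kappa_a}$ on $\{\bar y\ge2\}$ for all $a$.*

*Then, for every $\mu$ of full support, some $\kappa_a$ has $\Phi_\gamma(\kappa_a)<\Phi_\gamma(\kappa)$.*

*Proof.* By (S1), a solution under $\kappa$ from $\{\bar y<2\}$ has $\bar y_k\le3$ for $k\le1/\varepsilon$. Hence $W_\gamma^\kappa\ge c/\varepsilon$ on that set. Together with (S2), this gives
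$$
\int\varphi\big(W_\gamma^{\kappa_a}(x)\big)\,d\pi(a)\le\varphi\big(W_\gamma^\kappa(x)\big)\qquad\forall x\in\mathcal X,
$$
with strict inequality on $\{\bar y<2\}$. Integrate against $\mu$ and exchange the integrals. ∎

**The plant.** Take $q=1$, $Z=[0,1]^{n-1}$, and $Q:=[0,1]^n\subset\mathcal X$. The input is $(a,v)\in Q\times[-1,1]$, with $a=(a_y,a_z)$. Set $h:=\min\{1,L-1\}$ and $\lambda:=\sqrt{L^2-1}$, and define
$$
F_a(x):=\min\Big\{\max\{y,1\}+h,\ \ a_y+\max\{L|y-a_y|,\lambda|z-a_z|\}\Big\}.
$$
Then $F_a(x)\ge y$, $F_a(a)=a_y$, and $F_a(x)=y+h$ for $y\ge2$. For $\varepsilon\in(0,h]$, let $z^+=z$ and
$$
y^+=\min\Big\{5,\ y+\max\big\{h\min\{1,(y-3)_+\},\ -\varepsilon v,\ v_+(F_a(x)-y)\big\}\Big\}.
$$

**The assumptions hold.** Along every solution, $y$ is nondecreasing and $\omega$ is nonincreasing. From $\mathcal N$, every input sequence reaches $\mathcal A$ within $\lceil1/h\rceil$ steps. This gives Assumption 3.2(ii). A constant law $\kappa_s$ with $v=-1$ has $W_1^{\kappa_s}\le c\lceil5/\varepsilon\rceil\omega$, which gives Assumption 3.1.

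Under any constant input, $y^+$ is built by maxima, minima, and convex combinations from functions $\psi$ satisfying
$$
|\psi(x)-\psi(x')|^2\le L^2|y-y'|^2+\lambda^2|z-z'|^2 .
$$
These operations preserve the inequality. Since $\lambda^2+1=L^2$, the closed loop is $L$-Lipschitz.

**Fast laws.** Let $\kappa_a\equiv(a,1)$. Its closed loop is $y^+=\min\{5,F_a(x)\}$, which is independent of $\varepsilon$ and has the equilibrium $a$. The offset $s_k:=y_k-a_y$ satisfies
$$
s_1\ge\min\{h,\lambda|x_0-a|/2\},\qquad s_{k+1}\ge\min\{s_k+h,Ls_k\}\quad\text{if }k\ge1\text{ and }y_{k+1}<5.
$$
Each later step thus either adds at least $h$ to the offset or multiplies it by at least $L$. Since the offset never exceeds $5$,
$$
W_1^{\kappa_a}(x)\le c\log_L^+(1/|x-a|)+C_2, \tag{5}
$$
where $C_2$ depends only on $L$ and $c$.

**Laws without spurious equilibria are slow.** Let $\kappa=(a(\cdot),v(\cdot))$ be continuous, with no equilibrium in the connected set $\{y\le3\}$. A zero of $v$ there would be an equilibrium, so $v$ has constant sign on that set.

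Brouwer's theorem gives $x\in Q$ with $a(x)=x$. This point is an equilibrium if $v(x)>0$. Hence $v<0$ on $\{y\le3\}$, which gives (S1).

From $y_0\ge2$, every law has $y_k\le\min\{5,y_0+kh\}$, with equality under $\kappa_a$. This gives (S2).

*Proof of Theorem 3.3.* Let $\pi$ be Lebesgue measure on $Q$. By (5),
$$
\varphi\big(W_1^{\kappa_a}(x)\big)\le C\max\{1,|x-a|^{-c\theta/\log L}\}.
$$
The exponent $c\theta/\log L$ is less than $n$, so (4) holds. Fix $\varepsilon\le h$ and $\gamma_0$ as in Lemma A.2. In a class containing the constant laws, no law without an equilibrium in $\{y\le3\}$ can then be optimal. On that set $\omega=1$. ∎

*Proof of Theorem 3.4(ii).* Similarities of $\mathbb R^n$ preserve closed-loop Lipschitz constants and, by moderateness, polarity. We may therefore assume $E\subset Q$.

Let $\mathbb K:=\{\kappa_s\}\cup\{\kappa_a:a\in E\}$. This task is regular and has test set $E$. With $\pi$ from Lemma 2.1(ii), inequality (5) and moderateness give (4). For small $\varepsilon$, Lemma A.2 shows that every optimal law is some $\kappa_a$. ∎

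*Proof of Corollary 3.4.1.* Items (a) and (b) follow from Theorem 3.4 and the facts after Definition 2.2, on mixing $\mu_E$ with any measure of full support.

For (c), a convex body contains a solid cone with vertex at any given point $a$ of the body. If $c\theta\ge n\log L$, every admissible density therefore has $P_\mu(a)=\infty$. Apply (2) and Lemma A.1. The converse follows from Theorem 3.3. ∎

### A.4 Proof of Theorem 4.2

We bound from below the volume of states that follow a trapped solution. Young (1990) and Demers et al. (2012) obtain estimates of this type from Lyapunov exponents. Our closed loops may be noninvertible and have critical points, so we give a direct argument. It adapts the eigenvalue counting of Craig & Simon (1983) and the use of orbit graphs in Gromov (2003).

Let $\kappa$ have a trapped state, and write $f=f_\kappa$. Take a trapped solution $(a_i)$ as in Assumption 4.1. There are $r\in(0,r_0]$ and $C_f>0$ such that the closed $r$-balls about all $a_i$ lie in the interior of $\mathcal X$, and $Df$ is $\alpha$-Hölder on each with constant $C_f$. Set
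$$
A_i:=Df(a_i),\qquad H:=m\log L+(n-m)\log L_0,
$$
and choose $\delta>0$ with $H+n\delta/\alpha<c\theta$.

**Step 1: well-conditioned orbit segments.** For $I=\{p,\dots,p+k-1\}$, define
$$
\mathcal L_I:\mathbb R^{n(k+1)}\to\mathbb R^{nk},\qquad(\mathcal L_Iv)_i:=v_{i+1}-A_iv_i\quad(i\in I).
$$
We claim that, for arbitrarily large $k$, some $I$ of length $k$ satisfies
$$
\mathcal L_I\mathcal L_I^\top\succeq e^{-2\delta k}\,\mathrm{Id}. \tag{6}
$$
Suppose this fails for all intervals of all lengths $k\ge k_0\ge1$. Let $B_T:=\mathcal L_I\mathcal L_I^\top$ for $I=\{0,\dots,T-1\}$. Deleting the columns of $v_0$ from $\mathcal L_I$ leaves a matrix of determinant one, so $\det B_T\ge1$ by the Cauchy–Binet formula. The eigenvalues $\lambda_j$ of $B_T$ are at most $(1+L)^2$. Hence
$$
\sum_j\log^+(1/\lambda_j)\le\sum_j\log^+\lambda_j\le2nT\log(1+L).
$$

For each $k\ge k_0$, pack $\lfloor T/(k+1)\rfloor$ intervals of length $k$ into $\{0,\dots,T-1\}$, separated by single indices. Each supports a unit vector $w$ with $w^\top B_Tw<e^{-2\delta k}$. Since $B_T$ is block tridiagonal, these vectors are both orthogonal and $B_T$-orthogonal. Thus at least $\lfloor T/(k+1)\rfloor$ eigenvalues lie below $e^{-2\delta k}$. Summing over $k$ gives
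$$
2\delta\sum_{k\ge k_0}\Big\lfloor\frac T{k+1}\Big\rfloor\le\sum_j\log^+(1/\lambda_j)\le2nT\log(1+L).
$$
The left side grows like $T\log T$, a contradiction.

**Step 2: nearby solutions.** Take a long interval satisfying (6), reindex it to start at zero, and write $\mathcal L=\mathcal L_I$. Its kernel has dimension $n$, and its pseudoinverse satisfies $|\mathcal L^\dagger|\le e^{\delta k}$. Put
$$
\rho:=\big(e^{-\delta k}/(2C_f)\big)^{1/\alpha},
$$
which is less than $r$ for large $k$. Define
$$
\mathcal R(v)_i:=f(a_i+v_i)-a_{i+1}-A_iv_i .
$$
Then $\mathcal R(0)=0$, and $\mathcal R$ has Lipschitz constant at most $e^{-\delta k}/2$ on $\{|v|\le\rho\}$.

For each $\xi\in\ker\mathcal L$ with $|\xi|\le\rho/2$, the map $v\mapsto\xi+\mathcal L^\dagger\mathcal R(v)$ is a contraction of $\{|v|\le\rho\}$ into itself. Its fixed point satisfies $\mathcal Lv=\mathcal R(v)$, so $(a_i+v_i)_{i=0}^k$ is a solution. Its orthogonal projection $\Pi v$ onto $\ker\mathcal L$ equals $\xi$.

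Define
$$
\Omega:=\{x:|f^i(x)-a_i|<r\text{ for }0\le i\le k\},\qquad\Gamma(x):=\big(f^i(x)-a_i\big)_{i=0}^k .
$$
We have shown that $\Pi\Gamma(\Omega)$ contains an $n$-dimensional ball of radius $\rho/2$.

**Step 3: volume.** On $\ker D\kappa$, which has dimension at least $n-m$, the matrix $Df$ agrees with $\partial_xg$. So at most $m$ singular values of $Df$ exceed $L_0$, and none exceeds $L$. Every exterior power of $Df$ therefore has norm at most $e^H$.

An $n\times n$ minor of $D\Gamma$ is a wedge product of unit covectors pulled back from times $i_1\le\dots\le i_n\le k$. Form this product backward in time. Each one-step pullback multiplies its norm by at most $e^H$, and wedging with a unit covector does not increase it. Every minor is thus at most $e^{Hk}$ in absolute value. By Cauchy–Binet,
$$
|\det D(\Pi\Gamma)|\le(n(k+1))^{n/2}e^{Hk}\quad\text{on }\Omega .
$$
The area formula and Step 2 now give
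$$
\operatorname{vol}(\Omega)\ge C_3(k+1)^{-n/2}e^{-(H+n\delta/\alpha)k},
$$
with $C_3>0$ independent of $k$.

On $\Omega$ we have $W_1^\kappa\ge ck$. For an admissible density $p_0$, it follows that
$$
\Phi_1(\kappa)\ge(\min p_0)\,C_3(k+1)^{-n/2}e^{(c\theta-H-n\delta/\alpha)k}
$$
for arbitrarily large $k$. Hence $\Phi_1(\kappa)=\infty$, and Lemma A.1 completes the proof. ∎

### A.5 Proof of Theorem 4.3

Use (3) with $q=m$, $\mathcal U=[0,5]^m$, and the plant
$$
y^+=u,\qquad z^+=Oz,
$$
where $O$ is orthogonal and preserves $Z$.

The baseline applies to each coordinate of $y$ the function
$$
t\mapsto(1-\chi(t))(t+\varepsilon)+5\chi(t),\qquad0<\varepsilon\le\tfrac12 .
$$
Here $\chi$ is nondecreasing and $2$-Lipschitz, vanishes on $[0,3]$, and equals one on $[4,5]$. It can be taken smooth or piecewise affine. The baseline closed loop is $5$-Lipschitz and has no trapped states. It satisfies Assumption 3.1 and (S1), and sends $\mathcal N$ into $\mathcal A$.

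In each case we construct a compact family $\{\kappa_a\}$, independent of $\varepsilon$, with these properties:

- Each closed loop is $L$-Lipschitz and sends $\{\bar y\ge2\}$ into $\mathcal A$.
- Each has a solution with $\omega\equiv1$ in a compact subset of the interior of $\mathcal X$.
- Condition (4) holds for the uniform distribution of $a$.

The first property gives (S2) for the baseline. The family and the baseline then form a regular task satisfying Assumption 4.1. For small $\varepsilon$, it defeats $\varphi$ by Lemma A.2.

Below, $S:\mathbb R\to\mathbb R$ is smooth, nondecreasing, and $1$-Lipschitz, with $S(t)=t$ for $t\le4$ and $S(t)=5$ for $t\ge6$.

**Case (i).** Take $Z=[0,1]^{n-1}$ and $O=\mathrm{Id}$. For $a\in[\frac14,\frac34]^n$, let
$$
\kappa_a(x):=\min\big\{5,\ a_y+\max\{L|y-a_y|,|z-a_z|_\infty\}\big\}.
$$
The closed loop is $L$-Lipschitz as in Section A.3. The point $a$ is an equilibrium, and $\kappa_a=5$ for $y\ge2$.

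Unless the state is already in $\mathcal A$ after one step, its offset $y-a_y$ is then at least $|x_0-a|_\infty$. The offset grows by a factor of at least $L$ per step until $y=5$. An estimate of the form (5) follows, and it gives (4) when $c\theta<n\log L$.

**Case (ii).** We use a perturbation whose derivative vanishes logarithmically, an idea from Pugh's (1984) $C^1$ counterexample in Pesin theory.

Write $z=(w,\zeta)$, with $w$ in the closed unit disk and $\zeta\in[0,1]^{n-3}$. Let $O$ rotate $w$ by the angle $\pi(\sqrt5-1)$ and fix $\zeta$. For any function $\psi$ of bounded variation on a circle centered at the origin, and any orbit $(w_i)$ on that circle,
$$
\Big|\sum_{i<k}\psi(w_i)-k\operatorname{mean}(\psi)\Big|\le C\operatorname{Var}(\psi)\log(k+1), \tag{7}
$$
with $C$ absolute. This is Koksma's inequality combined with the discrepancy bound for the golden rotation (Kuipers & Niederreiter, 1974, Chapter 2, Theorems 3.4 and 5.1).

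*Construction.* Choose $L_1\in(5,L)$ with $c\theta<(n-2)\log L_1$. Let
$$
b(w):=L_1\tanh^2(Kw^{(1)}),
$$
where $w^{(1)}$ is the first coordinate of $w$. Let $\Lambda$ be the mean of $\log b$ on the circle $|w|^2=\frac18$. Its mean on larger circles is at least $\Lambda$. By monotone convergence, $\Lambda\to\log L_1$ as $K\to\infty$. Fix $K$ so that $c\theta<(n-2)\Lambda$.

For $a\in[\frac14,\frac34]^{n-2}$, put $s:=y-1$ and $d:=(|w|^2,\zeta)-a$. The vector $d$ is constant along solutions. Choose $D\ge3|(s,d)|$ for all $x$ and $a$, and define
$$
\sigma(r):=\eta_1\big(\log(D/r)\big)^{-1/2},\qquad\sigma(0):=0,\qquad t(s):=\eta\tanh(s/\eta).
$$
The laws are
$$
\kappa_a(x):=S\Big(1+b(w)t(s)+L_1\big(s_+-t(s_+)\big)+|(s,d)|\,\sigma\big(|(s,d)|\big)\Big).
$$

The derivative of $r\sigma(r)$ is at most $2\eta_1$ and tends to zero as $r\to0$, so $\kappa_a$ is $C^1$. The closed-loop Jacobian differs by $O(\eta_1+K\eta)$ from a block diagonal matrix of norm at most $L_1$. Choose $\eta_1\le1$, and then $\eta$, so small that the closed loop is $L$-Lipschitz and
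$$
L_1\eta\le1,\qquad L_1(1-\eta)\ge5,\qquad2L_1\eta\le\tfrac18\sigma(\tfrac18).
$$
Then $\kappa_a$ takes values in $[0,5]$ and equals $5$ for $s\ge1$. The circle $\{s=0,\ d=0\}$ is invariant and lies in the interior of $\mathcal X$.

*Escape time.* Suppose $r:=|d|>0$, and abbreviate $\sigma=\sigma(r)$. The last term inside $S$ is at least $\sigma\max\{|s|,r\}$.

If $|w|^2<\frac18$, then $r\ge\frac18$, so $s^+\ge\min\{3,L_1s_++L_1\eta\}$. The target is reached in bounded time.

Now suppose $|w|^2\ge\frac18$. The inequality $b\le\sigma/2$ holds on an arc whose angular length is at least a constant times $\sqrt\sigma$. By (7), applied to its indicator, the orbit visits this arc within $O(1/\sigma)$ steps. Since $|t(s)|\le|s|$, the next state has $s\ge\min\{3,\sigma r/2\}$.

From then on, while $0<s<1$, we have
$$
s^+\ge\min\big\{3,\ \max\{b(w),\sigma\}\,s\big\}.
$$
The function $\log\max\{b,\sigma\}$ has mean at least $\Lambda$ and variation at most $4\log(L_1/\sigma)$. If $s$ stays below one for $k$ further steps, (7) therefore gives
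$$
k\Lambda\le\log\frac2{\sigma r}+4C\log(L_1/\sigma)\log(k+1).
$$
Recall that $1/\sigma=O(\sqrt{\log(D/r)})$. For each $\Lambda'\in(0,\Lambda)$, the total time to reach $\mathcal A$ is thus at most $\log^+(1/r)/\Lambda'+C'$, with $C'$ independent of $x$ and $a$.

Choose $\Lambda'$ with $c\theta/\Lambda'<n-2$. Then
$$
e^{\theta W_1^{\kappa_a}(x)}\le C''\max\{1,|d|^{-c\theta/\Lambda'}\}.
$$
The right side is integrable over $a$, uniformly in $x$. This is (4).

**Case (iii).** Take $Z=[0,1]^{n-m}$ and $O=\mathrm{Id}$. Let $\tau$ be a smooth, convex, $L$-Lipschitz function with $\tau(s)\ge L|s|-\frac12$, and with equality for $|s|\ge1/(8L)$. For $a\in[\frac12,1]^m$, let
$$
\kappa_a(x)_j:=S\big(a_j+\tau(y_j-a_j)\big).
$$
The closed loop is smooth and $L$-Lipschitz. Every state with all offsets $s_j:=y_j-a_j$ equal to $1/(2(L-1))$ is an equilibrium, and some such state is interior.

Let $J:=[-\frac14,\frac14]$. Since $L\ge6$, an offset outside $J$ becomes at least one in the next step. An offset of at least one gives $y_j^+=5$. In particular, $\{\bar y\ge2\}$ is sent into $\mathcal A$.

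On $|s|\le1/(8L)$ we have $\tau\le-\frac38$. Hence $\tau^{-1}(J)$ lies in two affine branches of slopes $\pm L$. The offsets that remain in $J$ at times $0,\dots,k$ therefore have Lebesgue measure at most $\frac12(2/L)^k$.

For fixed $x$ and uniform $a$, the $m$ offsets are independent. All of them remain in $J$ through time $k$ with probability at most $(2/L)^{mk}$. The target is reached within two steps of the first exit. Thus (4) holds whenever $e^{c\theta}(2/L)^m<1$. ∎
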